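# Assessing the smoothness of a Gaussian field after arbitrary screening of the data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Gaussian field $X$ on $[0,1]^d$ which is Hölder in quadratic mean and strongly locally nondeterministic, with unknown smoothness $s=r_0+\beta_0$. Among $n$ polynomially separated sites, a subset is chosen by someone who has seen the whole path, and only the exact values on this subset are reported. Set $D=d-\min(s,1)$. We first show that no function in a fixed Hölder ball of order $\gamma>s$ agrees with $X$ at more than $n^{D/(D+\gamma)+o(1)}$ sites. Next, we derive an estimator of $s$ which is strongly consistent, simultaneously for all screenings that keep $n^{D/(D+s)+\delta}$ sites, $\delta>0$. For non-integer $s$, the number $r_0$ of mean square derivatives is recovered from any $n^{D/(D+r_0+1)+\delta}$ sites. When $D>0$ and the sites are well spread, no method improves these exponents, even for Matérn fields. Finally, for a differentiable process on an interval with an exact Hölder condition of non-integer order, a power of $\ln n$ sites determines $r_0$.

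*MSC:* 62M30; 60G15; 60G17; 41A05

*Keywords:* Inference for Gaussian fields; Preferential sampling; Hölder regularity; Local nondeterminism; Restrictions of sample paths

## 1. Introduction

Let $X=\{X(t),\ t\in[0,1]^d\}$ be a real Gaussian field with $r_0$ derivatives in quadratic mean, the last ones having Hölder index $\beta_0$. For $d=1$, Blanke and Vial [4] recover $r_0$ from one path sampled along a regular sequence, and then use it to reconstruct the path. One of their reasons for allowing irregular times is that data are often screened after collection. Their times are nevertheless deterministic, whereas a screening usually depends on the values. In this paper, the retained sites may depend on the path in any way. We ask whether $s=r_0+\beta_0$ can still be assessed, and how many observations must survive.

For sites that do not depend on the field, estimation of smoothness is well developed: see ([11], quadratic variations), ([5], general sequence designs), ([12], irregular sites), ([7], efficiency of maximum likelihood). Dependence between sites and field is called preferential sampling, and is usually treated by modelling the selection: see ([9], Cox process of sites), ([16], monitoring networks). Without such a model, quadratic criteria may fail completely. For instance, keeping only sites close to a level set makes a rough field look constant.

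The problem is thus to know on how many sites a path can coincide with a smoother function. The closest works are ([3], Brownian motion, Hausdorff dimension) and ([1], fractional Brownian motion, Minkowski dimension). Angel, Balka, Máthé and Peres [1] prove that a fractional Brownian motion of index $s<1$ on $[0,1]$ is not Hölder of order $\gamma>s$ on any set of upper Minkowski dimension larger than $1-s$. A related count appears in ([2], regular curves through independent uniform points). These results do not give the count for a sampled path, even a Brownian one, and they do not cover differentiable processes or fields.

Under a Hölder condition and strong local nondeterminism, we prove that the count is at most
$$n^{D/(D+\gamma)+o(1)},\qquad D=d-\min(s,1),$$
for all $d$, all $\gamma>s>0$ and all polynomially separated designs of $n$ sites. The exponent is attained on well-spread designs. On such designs, and if $D>0$, it is also the threshold for the statistical problem, because two Matérn fields of smoothness $s$ and $\gamma$ can be coupled so as to agree at that many sites with probability bounded away from zero.

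Section 2 contains the assumptions, some examples and the sampling scheme. In Section 3, we state the bounds, define the estimators and establish the optimality of the thresholds. Section 4 gathers the proofs.

## 2. The general framework

### 2.1. Assumptions

We write $T=[0,1]^d$, $|t|$ for the maximum norm of a vector and $|A|$ for the cardinality of a set. Let $r_0\in\mathbb N_0$, $\beta_0\in\,]0,1]$ and $s=r_0+\beta_0$. The Gaussian field $X$ need be neither centered nor stationary.

**Assumption 2.1 (A2.1).**

(i) $X$ has continuous partial derivatives in quadratic mean up to order $r_0$. For each $\beta<\beta_0$, those of order $r_0$ satisfy
$$\mathrm E\,(\partial^\alpha X(t)-\partial^\alpha X(u))^2\le C_\beta|t-u|^{2\beta}.$$

(ii) There exist $c_0>0$ and a finite set $F\subset T$ such that, for $t\in T$ and $0<\rho\le\min(1,\operatorname{dist}(t,F))$,
$$\operatorname{Var}\big(X(t)\mid X(u),\ u\in T,\ |u-t|\ge\rho\big)\ge c_0^2\rho^{2s}.$$

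For $\gamma>0$ and $q=\lceil\gamma\rceil-1$, let $\|g\|_\gamma$ be the largest of the numbers
$$\sup_T|\partial^\alpha g|\quad(\text{order of }\alpha\le q),\qquad \sup_{t\ne u}\frac{|\partial^\alpha g(t)-\partial^\alpha g(u)|}{|t-u|^{\gamma-q}}\quad(\text{order of }\alpha=q).$$
Note that $\|g\|_\sigma\le d\,\|g\|_\gamma$ for $\sigma\le\gamma$. By A2.1(i) and Kolmogorov's criterion, we may suppose that $\|X\|_\sigma<\infty$ for all $\sigma<s$. By Fernique's theorem, these norms have Gaussian tails.

**Example 1** (*The class of Blanke and Vial*). For $d=1$ and $0<\beta_0<1$, conditions (i), (ii) and (iv) of [4, Assumption 2.1] imply A2.1 with $F=\{0,1\}$. This covers integrated fractional Brownian motions and the Sacks–Ylvisaker processes listed there. Condition (iii) of [4], on derivatives of the covariance, is not needed.

**Example 2** (*Stationary fields*). Let $X$ be centered and stationary, with spectral density
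$$f(\omega)\asymp(1+|\omega|)^{-2s-d}.\tag{2.1}$$
Every Matérn field of smoothness $s$ is of this type. Condition (i) is immediate. For a finitely supported signed measure $\mu$ and $\psi\in C_c^\infty(\mathbb R^d)$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\Big|\int\psi\,d\mu\Big|\le C\,\|\psi\|_{H^{s+d/2}}\operatorname{Var}\Big(\int X\,d\mu\Big)^{1/2}.\tag{2.2}$$
Condition (ii) follows in the classical way, by taking for $\psi$ a bump of height $1$ and radius $\rho$ at $t$, whose Sobolev norm is $O(\rho^{-s})$.

**Example 3** (*Fractional Brownian fields*). These satisfy A2.1 with $r_0=0$ and $F=\{0\}$; see [14].

### 2.2. The sampling scheme

For each $n$, a deterministic set $U_n\subset T$ of $n$ sites is given. Throughout, we suppose that for some $b>0$,
$$|x-y|\ge n^{-b}\quad\text{for distinct }x,y\in U_n\text{ and large }n.\tag{2.3}$$
The design is *well spread* if $|x-y|\ge c_1n^{-1/d}$ for some $c_1>0$ and all distinct sites. Grids and the regular sequences of [4] are well spread.

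A *screening* is a random subset $A\subset U_n$ whose joint law with $X$ is arbitrary and unknown. One observes $\{(x,X(x)),\ x\in A\}$.

## 3. Main results

We set
$$D=d-\min(s,1),\qquad \theta(\gamma)=\frac{D}{D+\gamma},\qquad L_n=(\ln n)^2.$$
Thus $D=0$ exactly when $d=1$ and $s\ge1$.

### 3.1. Upper and lower bounds for smooth interpolation

The largest number of observations that a function of smoothness $\gamma$ and norm at most $L$ can interpolate is
$$M_n(\gamma,L)=\max_{\|g\|_\gamma\le L}\big|\{x\in U_n:\ g(x)=X(x)\}\big|.$$

**Theorem 3.1.** *Assume A2.1 and (2.3), and let $\gamma>s$.*

(i) *For every $\delta>0$,*
$$\mathbb P\big(M_n(\gamma,L_n)\ge n^{\theta(\gamma)+\delta}\big)=O(n^{-2}).$$

(ii) *Suppose that $D>0$ and that the design is well spread. For every $\alpha>0$ there exist $c,L>0$ such that, for large $n$,*
$$\mathbb P\big(M_n(\gamma,L)\ge c\,n^{\theta(\gamma)}\big)\ge1-\alpha.$$

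One step of the proof extends the Hölder restriction theorem of [1] to all dimensions and all orders.

**Corollary 3.1.** *Under A2.1, almost surely, for all $\gamma>s$ and all $g$ with $\|g\|_\gamma<\infty$, the set $\{t\in T:X(t)=g(t)\}$ has upper Minkowski dimension at most $D$.*

**Remark 3.1.** On a grid, this dimension alone suggests $n^{D/d}$ coincidences. For $D>0$ the true number is smaller by a power of $n$. For instance, a Lipschitz function of bounded norm interpolates at most $n^{1/3+o(1)}$ of $n$ equidistant values of a Brownian path, rather than $n^{1/2}$.

### 3.2. Estimation of the parameters $s$ and $r_0$

Say that $A\subset U_n$ is *$\gamma$-smooth* if some $g$ with $\|g\|_\gamma\le\ln n$ equals $X$ on $A$. This depends only on $n$ and on the retained data. We define
$$\widehat s_n(A)=\inf\{\gamma>0:\ A\text{ is not }\gamma\text{-smooth}\},\qquad \widehat r_n(A)=\lceil\widehat s_n(A)\rceil-1,$$
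with $\inf\emptyset=\infty$. No upper bound on $s$ has to be known.

**Theorem 3.2.** *Assume A2.1 and (2.3). Let $\gamma>s$ and $\delta>0$. Almost surely, for large $n$,*
$$s-\delta\le\widehat s_n(A)\le\gamma\quad\text{for all }A\subset U_n\text{ with }|A|\ge n^{\theta(\gamma)+\delta}.\tag{3.1}$$
*In particular, let $1\le m_n\le n$ and $\kappa=\liminf\,(\ln m_n/\ln n)$.*

(i) *If $\kappa>0$ and $\kappa\ge D/(D+s)$, then $\max_{|A|\ge m_n}|\widehat s_n(A)-s|\to0$ almost surely.*

(ii) *If $\beta_0<1$ and $\kappa>D/(D+r_0+1)$, then almost surely, for large $n$, $\widehat r_n(A)=r_0$ for all $A$ with $|A|\ge m_n$.*

The next result shows that no procedure does better, even if it only has to choose between two known covariances.

**Theorem 3.3.** *Let $X$ and $X'$ be centered stationary Gaussian fields satisfying (2.1) with indices $s$ and $\gamma>s$ respectively. Suppose that $D>0$ and that the design is well spread. There is $c>0$ such that, for large $n$, their restrictions to $U_n$ admit a coupling with*
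$$\mathbb P\big(|\{x\in U_n:X(x)=X'(x)\}|\ge c\,n^{\theta(\gamma)}\big)\ge c.$$
*Consequently there are screenings of $X$ and of $X'$, always keeping at least $c\,n^{\theta(\gamma)}$ sites, for which the two error probabilities of any test between $X$ and $X'$ add up to at least $c$.*

Let $\gamma$ decrease to $s$, or to $r_0+1$. In the setting of Theorem 3.3, we find that $s$ cannot be consistently estimated under all screenings if $\kappa<D/(D+s)$, nor $r_0$ if $\kappa<D/(D+r_0+1)$. For Matérn fields, the critical numbers of retained sites are as follows, up to factors $n^{o(1)}$.

| $d$ | $s$ | To estimate $s$ | To determine $r_0$ |
|---|---|---|---|
| 1 | 1/2 | $n^{1/2}$ | $n^{1/3}$ |
| 2 | 1/2 | $n^{3/4}$ | $n^{3/5}$ |
| 2 | 3/2 | $n^{2/5}$ | $n^{1/3}$ |
| 3 | 5/2 | $n^{4/9}$ | $n^{2/5}$ |

**Remark 3.2.** (1) Suppose that, in addition, up to a third of the retained values are replaced by arbitrary numbers. Theorem 3.2 still holds if $g$ is only asked to match two thirds of the data. Indeed $X$ does so, and any $g$ which does so agrees with $X$ at $|A|/3$ sites or more.

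(2) For $d=1$, part (ii) also holds for an explicit estimator: take $k-1$, where $k\ge1$ is the first order at which some divided difference on consecutive retained sites exceeds $\ln n$ in absolute value. Those of order $k\le r_0$ are bounded by $\sup|X^{(k)}|$. If those of order $r_0+1$ are at most $\ln n$, Favard's theorem [8] gives an interpolant $g$ such that $g^{(r_0)}$ has Lipschitz constant $O(\ln n)$. Rolle's theorem applied to $X-g$ then yields $\|g\|_{r_0+1}\le L_n$ for large $n$, and Theorem 3.1(i) applies.

(3) Let $d=1$ and $\beta_0<1$. Let $\widetilde X$ be the Lagrange interpolant at any $\widehat r_n(A)+1$ retained sites, and let $w$ be the diameter of the set formed by these sites and $t$. When $\widehat r_n(A)=r_0$, Newton's formula gives $|X(t)-\widetilde X(t)|\le\|X\|_\sigma w^\sigma$ for $r_0<\sigma<s$. Hence, under (i), the observable error bound $w^{\widehat s_n(A)-\delta}\ln n$ is almost surely valid for large $n$, for all $t$ and all $A$ with $|A|\ge m_n$.

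### 3.3. Differentiable processes on an interval

When $D=0$, any positive power of $n$ sites is enough. In the setting of [4], one can be more precise.

**Theorem 3.4.** *Let $d=1$, $r_0\ge1$ and $\beta_0<1$. Assume (2.3) and A2.1, with $\beta=\beta_0$ allowed in A2.1(i).*

(i) *For each $\gamma>s$ there is $K$ such that, almost surely, $M_n(\gamma,L_n)\le(\ln n)^K$ for large $n$.*

(ii) *Suppose also that $X$ is centered, that every point of $[0,1]$ is within $C/n$ of $U_n$, and that for $t\ne u$,*
$$\big|\partial_t\partial_u\operatorname{Cov}(X^{(r_0)}(t),X^{(r_0)}(u))\big|\le C|t-u|^{2\beta_0-2}.\tag{3.2}$$
*Then for each $K$ there is $\gamma>s$ such that, almost surely, $M_n(\gamma,\ln n)\ge(\ln n)^K$ for large $n$.*

By (i), a suitable power of $\ln n$ observations determines $r_0$, however they were selected. Condition (3.2) is condition (iii) of [4]. Under the hypotheses of (ii), the conclusion of Theorem 3.2(i) therefore holds if and only if $\ln m_n/\ln\ln n\to\infty$. This last necessity is proved for our estimator only, unlike that of Theorem 3.3.

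## 4. Auxiliary results and proofs

### 4.1. Auxiliary results

Let $B\ge2$ be an integer and $\ell_j=B^{-j}$. The cubes of *level* $j$ form the partition of $T$ into $B^{jd}$ cubes of side $\ell_j$, each containing its lower corner. The *children* of a cube are its $B^d$ subcubes of the next level.

Consider a triple $(S,P,\eta)$, where $S\subset T$ is finite and nonempty, $P$ is a function and $\eta>0$. A cube $R$ of level $j$ is *heavy* for this triple if
$$\big|\{x\in S\cap R:\ |X(x)-P(x)|\le\eta\}\big|>B\,\eta\,\ell_j^{-s}\,|S|.\tag{4.1}$$
The right-hand side involves the whole of $S$, so that heavy cubes are very few.

**Lemma 4.1.** *Assume A2.1(ii). For a deterministic triple, a level $j$ and an integer $k\ge1$, the probability that more than $3^d|F|+2^dk$ cubes of level $j$ are heavy is at most $2^d(c_0B)^{-k}$.*

**Proof.** Discard the at most $3^d|F|$ cubes at distance less than $\ell_j$ from $F$. Split the others into $2^d$ classes according to the parities of their indices. Distinct cubes $R_1,\dots,R_k$ of one class are at mutual distance at least $\ell_j$.

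Given $X$ on $S\cap(R_1\cup\dots\cup R_{i-1})$, each $X(x)$, $x\in R_i$, is Gaussian with variance at least $c_0^2\ell_j^{2s}$. The count in (4.1) for $R_i$ thus has conditional mean at most $|S\cap R_i|\,\eta/(c_0\ell_j^s)$. By Markov's inequality, applied successively,
$$\mathbb P(R_1,\dots,R_k\text{ are heavy})\le\prod_{i=1}^k\frac{|S\cap R_i|}{c_0B\,|S|}.$$
Sum over the $k$-tuples and over the classes. $\square$

**Lemma 4.2.** *Let $p$ be a nonzero polynomial of degree at most $q$, where $q\ge1$. The set $\{t\in T:|p(t)|\le B^{-q}\sup_T|p|\}$ meets at most $C(d,q)B^{d-1}$ cubes of level $1$.*

**Proof.** Normalize $\sup_T|p|=1$. We use two known facts. By the Remez inequality of [6], $\{t\in T:|p(t)|\le\tau\}$ has volume at most $4d\,\tau^{1/q}$. By [17], the points of $T$ within distance $\rho\le1$ of the zero set of a nonzero polynomial of degree at most $q$ form a set of volume at most $C(d,q)\rho$.

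A cube that meets our set either lies in it, or contains a zero of $p\pm B^{-q}$. In both cases, the cubes concerned have total volume $O(1/B)$. $\square$

### 4.2. Proof of Theorem 3.1(i) and Corollary 3.1

We follow two quantities through the scales: the number of cubes where $X-g$ vanishes, and the number of sites in each cube where it is small. The passage from scale $\ell$ to scale $\ell^{\gamma/s}$ comes from [1]. The treatment of non-flat cubes in Step 2 follows an idea of Yomdin [18]. The exponent $\theta(\gamma)$ arises in Steps 3 and 5.

*Preliminaries.* Put $q=\lceil\gamma\rceil-1$, $\varepsilon=\gamma-s$ and $\theta_0=D/(D+s)$. Fix an integer $J\ge3$ and take $B=\lfloor n^{b/J}\rfloor+1$. Only the levels $0,\dots,J$ are used. By (2.3), a cube of level $J$ contains at most one site.

We write $u\lesssim v$ if $u\le B^Cv$ for $n\ge n_0$, where $C$ depends only on $(d,s,\gamma)$. The nonrandom integer $n_0$ may depend on all fixed quantities, including $J$. Thus constants depending on $J$, and fixed powers of $\ln n$, are $\lesssim1$.

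Let $\mathcal P$ be the set of polynomials of degree at most $q$ with coefficients in $[-n,n]\cap\ell_J^\gamma\mathbb Z$. Put $\eta_k=2B^{q+2}\ell_k^s$. Consider all triples $(S,P,\eta)$ in which $P\in\mathcal P$, $\eta$ equals $\eta_k$ or $B\ell_k^\gamma$ for some $k\le J$, and $S$ is one of the following:

- the set of lower corners of the subcubes of a given level in a given cube;
- a nonempty set $\{x\in U_n\cap Q:|p(x)|\le2B\ell_j^s\}$, with $Q$ of level $j$ and $p\in\mathcal P$.

The number of these triples is bounded by a fixed power of $n$. Choose $\sigma\in\,]0,s[$ with $J(s-\sigma)\le1/2$. By Lemma 4.1 and Fernique's theorem, there is a constant $H\ge1$ such that the following event has probability $1-O(n^{-2})$:
$$\|X\|_\sigma\le\ln n,\ \text{ and each triple has at most $H$ heavy cubes at each level.}\tag{4.2}$$
From now on we assume (4.2), and the argument is deterministic.

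Let $\|g\|_\gamma\le L_n$. Set $h=X-g$, $Z=\{h=0\}$ and $A=Z\cap U_n$. We have $\|h\|_\sigma\le(d+1)L_n$ and $\ell_j^\sigma\le B^{1/2}\ell_j^s$. Rounding Taylor polynomials, we obtain for large $n$ and each cube $Q$ of level $j$ two polynomials $P_Q,p_Q\in\mathcal P$ with
$$\sup_Q|g-P_Q|\le B\ell_j^\gamma,\qquad \sup_Q|h-p_Q|\le B\ell_j^s.\tag{4.3}$$
Define
$$S_Q=\{x\in U_n\cap Q:\ |p_Q(x)|\le2B\ell_j^s\}.$$
Then $|h|\le3B\ell_j^s$ on $S_Q$, and $S_Q$ contains every site of $Q$ at which $|h|\le B\ell_j^s$. As soon as $B^s\ge3$, it follows that
$$A\cap Q\subset S_Q,\qquad S_R\subset S_Q\quad\text{for }R\subset Q.\tag{4.4}$$

Call a cube *occupied* if it meets $A$. Call a pair of levels $i\le k$ *close* if $ks\le i\gamma$, that is, $\ell_i^\gamma\le\ell_k^s$. Any pair lying between two close levels is close. In Steps 1–3, the pair $(i,k)$ is close and $Q$ is a cube of level $i$.

*Step 1: flat cubes.* Call a cube $R$ of level $j$ *flat* if $\sup_R|h|\le B^{q+2}\ell_j^s$. We claim that
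$$Q\text{ contains }\lesssim B^{(k-i)D}\text{ flat cubes of level }k.\tag{4.5}$$

By (4.3), the lower corner $x$ of such a cube satisfies $|X(x)-P_Q(x)|\le\eta_k$. For $i\le j\le k$, let $\Phi_j$ be the largest number of level-$k$ corners satisfying this inequality within a single level-$j$ subcube of $Q$. Clearly $\Phi_k\le1$.

Let $R\subset Q$ have level $j<k$, and let $S$ be the set of its $B^{(k-j)d}$ corners of level $k$. A child of $R$ which is not heavy for $(S,P_Q,\eta_k)$ contributes at most
$$B\eta_k\ell_{j+1}^{-s}B^{(k-j)d}=2B^{q+s+3}B^{(k-j)(d-s)}\le2B^{q+s+3}B^{(k-i)D}.$$
Hence
$$\Phi_j\le H\Phi_{j+1}+2B^{d+q+s+3}B^{(k-i)D}.$$
Since $(J+1)H^J\lesssim1$, we get (4.5).

*Step 2: cubes meeting $Z$.* We claim that
$$Q\text{ contains }\lesssim B^{(k-i)D}\text{ cubes of level }k\text{ meeting }Z.\tag{4.6}$$

If $s\le1$, a cube of level $k$ meeting $Z$ satisfies $\sup|h|\le\|h\|_\sigma\ell_k^\sigma\le B\ell_k^s$. It is flat, and (4.5) applies.

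Let $s>1$, so that $D=d-1$ and $q\ge1$. If $R$ has level $j$ and is not flat, then $\sup_R|p_R|\ge B^{q+1}\ell_j^s$, while $|p_R|\le B\ell_j^s$ on $Z\cap R$. By Lemma 4.2, at most $CB^D$ children of $R$ meet $Z$.

To each cube $R\subset Q$ of level $k$ meeting $Z$, attach the smallest flat cube $R'$ with $R\subset R'\subset Q$. Take $R'=Q$ if there is none. By (4.5), there are $\lesssim B^{(j-i)D}$ possibilities for $R'$ at level $j$. The cubes strictly between $R$ and $R'$ are not flat, so each $R'$ is attached to at most $B^d(CB^D)^{k-j}$ cubes $R$. Summing over $j$ gives (4.6).

*Step 3: the sizes of the sets $S_R$.* If $Q$ is occupied, we claim that
$$\sum_R|S_R|^{\theta_0}\lesssim|S_Q|^{\theta_0},\tag{4.7}$$
where the sum runs over the occupied cubes $R\subset Q$ of level $k$.

Fix $K$ with $1\le K\le|S_Q|$, and let $\mathcal F$ be the family of those $R$ for which $|S_R|\ge K$. Let $m\ge0$ be the largest integer with $B^{m(D+s)}\le|S_Q|/K$. It is enough to prove that
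$$|\mathcal F|\lesssim B^{mD}.\tag{4.8}$$
Indeed $B^{mD}\le(|S_Q|/K)^{\theta_0}$, and (4.7) follows on summing over the $O(\ln n)$ dyadic values of $K$.

If $k-m\le i$, then (4.8) follows from (4.6). Otherwise, consider the triple $(S_Q,P_Q,\eta_k)$. Starting from $Q$, repeatedly replace each heavy cube of level less than $k-m$ by its children. This produces a partition of $Q$ into at most $1+JHB^d$ pieces. Each piece either has level $k-m$, or has a level $j<k-m$ and is not heavy.

A piece of level $k-m$ contains $\lesssim B^{mD}$ members of $\mathcal F$, by (4.6).

For the other pieces, note that if $R\in\mathcal F$ and $x\in S_R$, then $x\in S_Q$ and
$$|X(x)-P_Q(x)|\le3B\ell_k^s+B\ell_i^\gamma\le\eta_k.$$
Each member of $\mathcal F$ thus contributes at least $K$ points to the count in (4.1). The number of members in a non-heavy piece of level $j<k-m$ is therefore at most
$$B\eta_k\ell_j^{-s}\,\frac{|S_Q|}{K}\le2B^{q+3}B^{-ms}B^{(m+1)(D+s)}\lesssim B^{mD}.$$
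This proves (4.8).

*Step 4: iteration.* If $k\ge2\gamma/\varepsilon$ and $i=\lceil ks/\gamma\rceil$, then $(i,k)$ is close and $i\le(1-\varepsilon/(2\gamma))k$. From any $k\le J$, at most $C\ln J$ such moves lead to a level below $2\gamma/\varepsilon$, where the total number of cubes is $\lesssim1$.

Apply (4.6) and (4.7) along this chain. With $\Gamma=B^{C\ln J}$ and $C=C(d,s,\gamma)$, we get for all $k\le J$
$$\big|\{R\text{ of level }k:R\cap Z\neq\emptyset\}\big|\le\Gamma\ell_k^{-D},\qquad \sum_{\substack{R\text{ occupied}\\ \text{of level }k}}|S_R|^{\theta_0}\le\Gamma n^{\theta_0}.\tag{4.9}$$

*Step 5: conclusion.* Call an occupied cube $Q$ of level $j$ *rich* if $|S_Q|\ge B^{-s-2}\ell_j^{-\varepsilon}$, and *poor* otherwise. By (4.9), the number of rich cubes of level $j$ is
$$\lesssim\Gamma\min\big(\ell_j^{-D},(n\ell_j^\varepsilon)^{\theta_0}\big)\le\Gamma n^{\theta(\gamma)}.$$
For the last inequality, use the first term if $\ell_j\ge n^{-1/(D+\gamma)}$, and the second one otherwise.

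Let $Q$ be poor, of level $j<J$. The points of $A\cap Q$ belong to $S_Q$ and satisfy $|X-P_Q|\le B\ell_j^\gamma$. A child which is not heavy for $(S_Q,P_Q,B\ell_j^\gamma)$ contains at most
$$B^{s+2}\ell_j^\varepsilon\,|S_Q|<1$$
of them, hence none. So $Q$ has at most $H$ occupied children, and these are poor by (4.4). Descending to level $J$, we see that every poor cube contains at most $H^J$ points of $A$.

Each point of $A$ lies in a rich cube of level $J$, or in a maximal poor cube. The latter is $T$ or a child of a rich cube. Therefore
$$|A|\lesssim\Gamma n^{\theta(\gamma)},$$
uniformly in $g$. The factor multiplying $n^{\theta(\gamma)}$ is at most $n^{Cb(\ln J)/J}$, with $C=C(d,s,\gamma)$. Taking $J$ large proves Theorem 3.1(i).

For Corollary 3.1, take $n$ equidistant sites on an edge of $T$, and $b=1$. By the Borel–Cantelli lemma, (4.2) holds almost surely for all large $n$. For every $g$ with $\|g\|_\gamma<\infty$ and every large integer $B$, (4.9) then covers $Z$ by $B^{JD+C\ln J}$ cubes of side $B^{-J}$. The upper Minkowski dimension of $Z$ is thus at most $D+C(\ln J)/J$. Let $J\to\infty$, and let $\gamma$ range over the rationals larger than $s$. $\square$

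### 4.3. Proof of Theorem 3.1(ii)

Let $V$ be uniform on $[-1,1]^d$ and independent of $X$, and set $Y(t)=X(t)-\langle V,t\rangle$. Put $\ell=\tau n^{-1/(D+\gamma)}$, where $\tau>0$ is a small constant. Discard the $o(n)$ sites within distance $\ell$ of $F$. For two remaining sites with $0<|x-y|<\ell$,
$$\mathbb P\big(|Y(x)-Y(y)|\le\ell^\gamma\big)\le C\ell^\gamma|x-y|^{-\min(s,1)}.$$
For $s<1$, this follows from A2.1(ii) on conditioning on $V$ and $X(y)$. For $s\ge1$, it follows from the law of $V$ on conditioning on $X$.

Call $x$ *bad* if this event occurs for some such $y$. At most $Cn\rho^d$ other sites lie within distance $\rho$ of $x$. Since $D>0$, a sum over dyadic values of $\rho$ gives
$$\mathbb P(x\text{ is bad})\le Cn\ell^{D+\gamma}=C\tau^{D+\gamma}.$$
Take $\tau$ small and $L_0\ge1$ large. Then, with probability at least $1-\alpha$, we have $\sup|Y|\le L_0$ and at least $n/2$ remaining sites are not bad.

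On this event, some interval $[z_0,z_0+\ell^\gamma]$ with $|z_0|\le L_0$ contains $Y(x)$ for all $x$ in a set $A$ of such sites, where
$$|A|\ge\frac{n\ell^\gamma}{4L_0+2}=c\,n^{\theta(\gamma)}.$$
Since none of them is bad, the points of $A$ are $\ell$-separated. Let $\phi$ be smooth, supported in $]-1/2,1/2[^d$, with $\phi(0)=1$. Put $z_x=\ell^{-\gamma}(Y(x)-z_0)\in[0,1]$ and
$$g(t)=z_0+\langle V,t\rangle+\sum_{x\in A}z_x\,\ell^\gamma\phi\Big(\frac{t-x}{\ell}\Big).\tag{4.10}$$
The bumps have disjoint supports. Hence $g=X$ on $A$, and $\|g\|_\gamma$ is bounded by a constant $L$. $\square$

### 4.4. Proof of Theorem 3.2

Let $0<\sigma<s$. Almost surely, $d\|X\|_\sigma\le\ln n$ for large $n$. The choice $g=X$ then shows that every $A$ is $\gamma'$-smooth for all $\gamma'\le\sigma$, so that $\widehat s_n(A)\ge\sigma$. On the other hand, a set with $|A|>M_n(\gamma,L_n)$ is not $\gamma$-smooth. Thus (3.1) follows from Theorem 3.1(i) and the Borel–Cantelli lemma.

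In case (i), $\theta(\gamma)<\kappa$ for every $\gamma>s$, and we let $\gamma\downarrow s$ and $\delta\downarrow0$ along sequences. In case (ii), we take $\gamma=r_0+1$ and $\delta<\min(\beta_0,\kappa-\theta(\gamma))$. This gives $r_0<\widehat s_n(A)\le r_0+1$. $\square$

### 4.5. Proof of Theorem 3.3

Let $f$ and $f'$ be the two spectral densities. Choose $c_2>0$ so that
$$f_W(\omega)=c_2(1+|\omega|)^{-2\gamma-d}\le\tfrac12\min(f(\omega),f'(\omega)).$$
Let $X_1$ and $X_1'$ be independent centered Gaussian fields with spectral densities $f-f_W$ and $f'-f_W$. We will set $X=X_1+W$ and $X'=X_1'+W'$ on $U_n$, where $W$ and $W'$ both have the Gaussian law given by $f_W$.

The field $X_1-X_1'$ satisfies (2.1) with index $s$. Apply the construction of Section 4.3 to it, with $\alpha=1/2$, and condition on $(X_1,X_1',V)$. If the construction fails, draw $W$ with its prescribed law and put $W'=W$.

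If it succeeds, then by (4.10), $X_1-X_1'=\sum_iz_i\psi_i$ on $A$, with $|z_i|\le L_0$. Here the $\psi_i$ are the functions $1,t_1,\dots,t_d$, multiplied by a smooth cutoff equal to $1$ on $T$, and the bumps $\ell^\gamma\phi((\cdot-x)/\ell)$, $x\in A$. For all real coefficients $v_i$,
$$\Big\|\sum_iv_i\psi_i\Big\|^2_{H^{\gamma+d/2}}\le C\sum_iv_i^2.$$
Indeed, by disjointness of the supports, the squared $H^k$ norm of a combination of bumps is at most $C\ell^{2\gamma+d-2k}\sum v_i^2$ for each integer $k\ge0$, and one interpolates between two integers.

Now apply (2.2) to $W$, with $\psi=\sum v_i\psi_i$ and $v_i=\int\psi_i\,d\mu$. We obtain a constant $C_1$ such that
$$\sum_i\Big(\int\psi_i\,d\mu\Big)^2\le C_1^2\operatorname{Var}\Big(\int W\,d\mu\Big)$$
for every signed measure $\mu$ on $U_n$. The covariance matrix of $W$ on $U_n$ therefore dominates $C_1^{-2}\sum_i\psi_i\otimes\psi_i$. Let $W_0$ be a centered Gaussian vector whose covariance is the difference, and put
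$$W=W_0+C_1^{-1}\sum_i\zeta_i\psi_i,\qquad W'=W_0+C_1^{-1}\sum_i\zeta_i'\psi_i.$$
The pairs $(\zeta_i,\zeta_i')$ are independent of each other and of $W_0$, with standard normal marginals. By maximal coupling, we can arrange that $\zeta_i'=\zeta_i+C_1z_i$ with probability at least some constant $p_0>0$.

If this equality holds for the $d+1$ affine terms and for the bump at $x\in A$, then $W'(x)-W(x)=X_1(x)-X_1'(x)$, that is, $X(x)=X'(x)$. For large $n$, this occurs at $p_0|A|/2$ sites or more with conditional probability at least $p_0^{d+1}/2$.

In all cases, the conditional law of each of $W$ and $W'$ is the prescribed one. Each is thus independent of $(X_1,X_1')$, and $X$ and $X'$ have the required laws. This proves the first assertion.

Finally, for both fields, retain the coincidence set if it has at least $c\,n^{\theta(\gamma)}$ points, and retain $U_n$ otherwise. The two data sets are identical with probability at least $c$, and on this event any test errs for one of them. $\square$

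### 4.6. Proof of Theorem 3.4

We abbreviate $r=r_0$ and $\beta=\beta_0$. In this section, $\ell_j$ denotes new sequences of scales.

(i) *Upper bound.* We may assume that $\gamma\le r+1$ and $0\in F$. For a function $P$ and a small $\delta>0$, let
$$E(P,\delta)=\{x\in\delta\mathbb Z\cap[0,1]:\ |X(x)-P(x)|\le2\delta^s\ln(1/\delta)\}.$$
For $\rho\ge\delta$, we claim that
$$\mathbb P\big(E(P,\delta)\text{ contains }k+2|F|\text{ points that are }\rho\text{-separated}\big)\le\big(C(\delta/\rho)^{s-1}\ln(1/\delta)\big)^k.\tag{4.11}$$
Indeed, among such points there are $x_1<\dots<x_k$ at distance at least $\rho$ from $F$. Let $\rho_i\ge\rho$ be the distance from $x_i$ to $F\cup\{x_{i-1}\}$, with $x_0=0$. By A2.1(ii) and successive conditioning, a given $k$-tuple lies in $E(P,\delta)$ with probability at most $\prod_iC\delta^s\ln(1/\delta)\rho_i^{-s}$. Since $s>1$, the sum of $\rho_i^{-s}$ over $x_i$, for fixed $x_{i-1}$, is at most $C\delta^{-1}\rho^{1-s}$. This gives (4.11).

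Choose $\lambda>1$ with $\lambda^2s<\gamma$, and put $\ell_j=2^{-\lfloor\lambda^j\rfloor}$. Let $\mathcal P_j$ be the set of polynomials of degree at most $r$ with coefficients in $[-\ell_j^{-1},\ell_j^{-1}]\cap\ell_j^\gamma\mathbb Z$. Its cardinality is at most $\ell_j^{-C}$. There is a constant $K_1$ such that, almost surely, for large $j$ and all $P\in\mathcal P_j$:

(a) $E(P,\ell_{j+2})$ meets at most $K_1$ dyadic intervals of length $\ell_{j+1}$;

(b) $|E(P,\delta)|\le(\ln(1/\delta))^{K_1}$ for all dyadic lengths $\delta\in[\ell_{j+2},\ell_{j+1}]$.

Both follow from (4.11) and the Borel–Cantelli lemma. For (a), take $\rho=\ell_{j+1}$ and $k$ a large constant. For (b), take $\rho=\delta(\ln(1/\delta))^{2/(s-1)}$ and $k=\lceil\ln(1/\delta)\rceil$.

Now let $\|g\|_\gamma\le L_n$, $h=X-g$ and $A=\{x\in U_n:h(x)=0\}$. Call a dyadic interval *full* if it contains at least $r+1$ points of $A$. Let $j_0$ be the first index with $\ell_{j_0}\le(\ln n)^{-C_0}$, where $C_0$ is a large constant.

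Let $I$ be full, of length $\delta\le\ell_{j_0}$. By Rolle's theorem, each of $h,h',\dots,h^{(r)}$ vanishes in $I$. Almost surely, $X^{(r)}$ has modulus of continuity $O(\delta^\beta\sqrt{\ln(1/\delta)})$. Hence, for large $n$,
$$\sup_I|h|\le\delta^r\sup_I|h^{(r)}|\le\delta^s\ln(1/\delta).$$
Moreover, on a dyadic interval $Q$ of length $\ell_j$ with $j\ge j_0$, some $P_Q\in\mathcal P_j$ satisfies
$$\sup_Q|g-P_Q|\le CL_n\ell_j^\gamma\le\ell_{j+2}^s.$$
So the left endpoint of every full subinterval of $Q$ of length $\delta\in[\ell_{j+2},\ell_{j+1}]$ belongs to $E(P_Q,\delta)$.

Let $N_j$ be the number of dyadic intervals of length $\ell_j$ that contain a full interval of length $\ell_{j+1}$. Then $N_{j_0}\le1/\ell_{j_0}\le(\ln n)^C$, and (a) gives $N_{j+1}\le K_1N_j$. Full intervals have length at least $n^{-b}$, so only indices $j\le C\ln\ln n$ matter. For these, $N_j\le(\ln n)^C$.

By (b), there are at most $(\ln n)^C$ full intervals of length at most $\ell_{j_0+1}$. The longer dyadic intervals number at most $2/\ell_{j_0+1}\le(\ln n)^C$ in all. Finally, each point of $A$ lies in a maximal non-full dyadic interval. Such an interval contains at most $r$ points of $A$, and is either $[0,1]$ or half of a full interval. Thus $|A|\le(\ln n)^K$, with $K$ nonrandom.

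(ii) *Lower bound.* We build a Cantor-like set on which the Taylor polynomials of $X$ nearly agree, as is usual in free interpolation (see [13]). Let $\pi_t$ be the Taylor polynomial of degree $r$ of $X$ at $t$. For a polynomial $P$ of degree at most $r$, set
$$\|P\|_{t,\ell}=\max_{i\le r}\ell^i|P^{(i)}(t)|.$$
Moving $t$ by $O(\ell)$ changes this norm by a bounded factor.

Fix a small $\varepsilon>0$. For small $\ell$, put $\eta=\ell^\varepsilon$ and
$$\xi(t)=\big(\ell^{i-s}(\pi_{t+\ell}-\pi_t)^{(i)}(t+\ell)\big)_{0\le i\le r}.$$
By Taylor's formula, each coordinate equals $\ell^{-\beta}\int(X^{(r)}(v)-X^{(r)}(t))\,\mu(dv)$, for a positive measure $\mu$ on $[t,t+\ell]$ of mass at most $1$. The variances are therefore bounded. By (3.2), the covariances between $\xi(t)$ and $\xi(t')$ are $O((\ell/|t-t'|)^{2-2\beta})$ when $|t-t'|\ge2\ell$.

Take $N=\lceil\eta^{-r-2}\rceil$ points $t$ with spacing $\ell\eta^{-(r+5)/(2-2\beta)}$. The corresponding intervals $[t,t+\ell]$ fit into any interval of length $\ell^{1-C_2\varepsilon}$, where $C_2=r+3+(r+5)/(2-2\beta)$. The covariance matrix $\Sigma$ of the $N$ vectors $\xi(t)$ differs from its block diagonal part $\Sigma_0$ by $O(\eta^3)$ in operator norm.

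Since $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|^2\le\|\Sigma-\Sigma_0\|$, these vectors can be coupled with independent ones having the same marginal laws, up to Gaussian errors of variance $O(\eta^3)$. Each of the independent vectors is centered with bounded covariance, so it has norm at most $\eta/2$ with probability at least $c\eta^{r+1}$. Hence $|\xi(t)|\le\eta$ at one of the $N$ points, except with probability $O(Ne^{-c/\eta})$.

Now set
$$\Lambda=\frac{\beta+\varepsilon}{(\beta-\varepsilon)(1-C_2\varepsilon)},\qquad \ell_j=e^{-\Lambda^j},\qquad\rho_j=\ell_j^{1-C_2\varepsilon},$$
so that $\rho_{j+1}^{\beta-\varepsilon}=\ell_j^{\beta+\varepsilon}$. Apply the above to consecutive intervals of length $\rho_j$, and use the Borel–Cantelli lemma. Almost surely, there is $j_1$ with the following property. For $j\ge j_1$, every point of $[0,1]$ is within $2\rho_j$ of both members of a pair $\{t,t+\ell_j\}\subset[0,1]$ such that
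$$\|\pi_{t+\ell_j}-\pi_t\|_{t+\ell_j,\ell_j}\le\ell_j^{s+\varepsilon}.$$

Let $k$ be the last index with $\rho_{k+1}\ge C/n$, where $C$ is the constant in the hypothesis on $U_n$. Start from one point. For $j=j_1,\dots,k$ in turn, replace each current point by such a pair. Then move each of the resulting points to a nearest site.

If $j_1$ is large enough, a final site $x$ descending from a point $t$ created at step $j$ satisfies $|x-t|\le3\rho_{j+1}\le\ell_j/4$. Hence
$$\|\pi_x-\pi_t\|_{x,\ell_j}\le C\|X\|_{s-\varepsilon}\,\ell_j^r\rho_{j+1}^{\beta-\varepsilon}=C\|X\|_{s-\varepsilon}\,\ell_j^{s+\varepsilon}.$$
Two final sites $x,y$ whose ancestors split at step $j$ thus satisfy $\ell_j/2\le|x-y|\le2\ell_j$ and
$$|(\pi_x-\pi_y)^{(i)}(y)|\le L'|x-y|^{s+\varepsilon-i},\qquad 0\le i\le r,$$
where $L'$ is finite and does not depend on $n$.

Whitney's extension theorem [15, Chapter VI, Theorem 4] states that a bounded family of jets satisfying these inequalities extends to a function $g$ whose norm $\|g\|_{s+\varepsilon}$ is controlled by $L'$ and the bound on the jets. For large $n$ this norm is at most $\ln n$, and so
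$$M_n(s+\varepsilon,\ln n)\ge2^{k-j_1+1}\ge c'(\ln n)^{\ln2/\ln\Lambda},$$
with a random $c'>0$. Since $\Lambda\to1$ as $\varepsilon\to0$, the exponent exceeds $K$ for $\varepsilon$ small enough. $\square$
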